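\documentclass[11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\def\R{\mathbb R}
\def\e{\varepsilon}

\title{An integral representation of self-financed scoring rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Every proper self-financed scoring rule for two forecasters that ignores irrelevant refinements of the
outcomes is shown, without continuity assumptions, to be a unique mixture of explicit single-event bets.
A single-event scoring rule $(T,F)$ extends to such a rule if and only if $T-F$ is operator monotone.
As an application, the best fraction of the optimal welfare that a truthful division of arbitrarily many
goods between two people can guarantee, without money or waste, is exactly $2\sqrt2-2$.
\end{abstract}
\sloppy

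\maketitle
A forecast on a finite set $\Omega$ is a strictly positive probability vector. A self-financed scoring
rule for two forecasters, or \emph{wager} for short, assigns a vector $S(p,q)\in\R^\Omega$ to each pair of
forecasts. If the first forecaster announces $p$, the second announces $q$, and $\omega$ occurs, then the
second pays $S_\omega(p,q)$ to the first. The wager is \emph{proper} if
$$
	p\cdot S(p,q)\ge p\cdot S(r,q) \qquad\text{and}\qquad q\cdot S(p,q)\le q\cdot S(p,r)
$$
for all $p,q,r$, and strictly proper if equality forces $r=p$ in the first inequality and $r=q$ in the
second. The forecasters' \emph{expected gains} are $G(p,q)=p\cdot S(p,q)$ and $H(p,q)=-q\cdot S(p,q)$.

The standard proper wagers are those of Kilgour and Gerchak~\cite{KG}, in which the payment is the
difference between the forecasters' scores under an ordinary proper scoring rule. Lambert et
al.~\cite{Lambert} characterize weighted versions of these by further axioms. For a single event, the
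ordinary rules are well understood. Schervish~\cite{Schervish} represents them by measures, and
Pruss~\cite{Pruss} shows that on $(0,1)$ the score $T$ for a true outcome can be any non-decreasing
function, the score for a false outcome then being
$$
	F(x)=C-\frac{xT(x)}{1-x}+\int_{1/2}^x\frac{T(u)}{(1-u)^2}\,du.
$$
So every monotone function, however irregular, yields a proper wager on a single event.

A single event, however, can always be divided into subcases, and this should make no difference to two
people who agree on the conditional probabilities of the subcases. Say that a \emph{wagering rule} is a
choice of a wager on every non-empty finite set. Call it \emph{invariant} if
$$
	S_\omega(p,q)=S_{\pi(\omega)}(\pi_*p,\pi_*q)
$$
whenever $\pi$ is a surjection on whose fibers $p/q$ is constant. This is invariance under sufficient
statistics, as in the work of \v Cencov~\cite{Cencov}. Among differences of ordinary scores it leaves
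essentially only the multiples of $\log(p_\omega/q_\omega)$ (see~\cite{Jiao}), and these expose the
forecasters to unbounded losses.

This note finds all the proper invariant wagering rules. They are built out of single-event wagers in which
the event is chosen after the forecasts have been made. The method also gives a sharp bound for wagers that
are not assumed to be invariant. Rules for three or more forecasters are not treated.

Given $p\ne q$, let $L=p/q$. The function
$$
	\lambda\mapsto\frac{\sum_\omega(\lambda q_\omega-p_\omega)^+}{\sum_\omega|\lambda q_\omega-p_\omega|}
$$
is an increasing homeomorphism from $[\min L,\max L]$ onto $[0,1]$. Write $\theta\mapsto\lambda_\theta$ for
its inverse, so that $\lambda_\theta$ is the $\theta$-expectile~\cite{NP} of $L$ under $q$. Let
$A_\theta=\{L>\lambda_\theta\}$ for $\theta<1$, and let $A_1=\{L=\max L\}$. Put
$N_\theta(u)=\theta u+(1-\theta)(1-u)$, and define
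$$
	B^\theta_\omega(p,q)=\int_{q(A_\theta)}^{p(A_\theta)}\frac{1_{A_\theta}(\omega)-u}{N_\theta(u)^2}\,du,
$$
with $B^\theta(p,p)=0$.

\begin{thm}\label{thm:repr}
For any real $C$ and any finite Borel measure $\mu\ge0$ on $[0,1]$, the wagering rule
\begin{equation}\label{eq:repr}
	S_\omega(p,q)=C+\int_{[0,1]}B^\theta_\omega(p,q)\,d\mu(\theta)
\end{equation}
is proper and invariant.

Conversely, any proper invariant wagering rule $S$ has the same expected gains as \eqref{eq:repr} for
exactly one $C$ and $\mu$. It satisfies \eqref{eq:repr} for all $p$ and $q$, except perhaps when $p\ne q$
and $\lambda_\theta$ is a value of $L$ for some atom $\theta\in(0,1)$ of $\mu$.
\end{thm}

The exception concerns only the breaking of ties in the choice of $A_\theta$. Lebesgue measure gives the
logarithmic rule. A mass of $1/4$ at $\theta=1/2$ gives
\begin{equation}\label{eq:tv}
	S_\omega(p,q)=\bigl(p(A)-q(A)\bigr)\left(1_A(\omega)-\frac{p(A)+q(A)}2\right),\qquad A=\{p>q\}.
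\end{equation}
Here the forecasters bet on the event about which they disagree most, at the average of their
probabilities, for a stake equal to their disagreement. On two outcomes this amounts to trading at a
uniformly random posted price, as in~\cite{HR}.

The theorem provides rules with properties that differences of ordinary scores cannot combine:

\begin{cor}\label{cor:strict}
The rule \eqref{eq:repr} is strictly proper if $\mu$ has full support, and it is uniformly bounded if
$\int d\mu(\theta)/(\theta(1-\theta))<\infty$. In particular, there are bounded, strictly proper, invariant
wagering rules.
\end{cor}

Say that a wager \emph{extends} a single-event scoring rule $(T,F)$ provided that whenever $p(A)>q(A)$, and
$p$ and $q$ agree conditionally on $A$ and conditionally on its complement, the payment is
$T(p(A))-T(q(A))$ on $A$ and $F(p(A))-F(q(A))$ off $A$. Recall that a real function $g$ on $(0,1)$ is
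\emph{operator monotone} if $P\le Q$ implies $g(P)\le g(Q)$ for Hermitian matrices of every size with
spectra in $(0,1)$. By Loewner's theorem (\cite[Section~V.4]{Bhatia}, after an affine change of variable),
this holds if and only if
\begin{equation}\label{eq:loewner}
	g(x)-g(y)=\int_{[0,1]}\frac{x-y}{N_\theta(x)N_\theta(y)}\,d\mu(\theta)
\end{equation}
for some finite measure $\mu\ge0$.

\begin{cor}\label{cor:loewner}
The following are equivalent for a proper single-event scoring rule $(T,F)$ that is finite on $(0,1)$:
\begin{itemize}
\item[(i)] some proper wager on three outcomes extends $(T,F)$;
\item[(ii)] some proper invariant wagering rule extends $(T,F)$ on every finite set;
\item[(iii)] $T-F$ is operator monotone on $(0,1)$.
\end{itemize}
\end{cor}

Thus one additional outcome removes most of the freedom in Pruss's theorem. In particular, $T$ and $F$ have
to be real-analytic, and $(T-F)'$ has to be convex. The Brier and logarithmic scores extend. The spherical
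score, for which $(T-F)'=(x^2+(1-x)^2)^{-3/2}$, does not.

In the next theorem and its corollary, invariance is not assumed, and forecasts may have zero entries. Let
$d(p,q)=\max_A(p(A)-q(A))$ be the total variation distance.

\begin{thm}\label{thm:opt}
On any finite set, the wager \eqref{eq:tv} is proper, has payments in $[-1/2,1/2]$, and satisfies
$G+H=d(p,q)^2$.

Conversely, fix $0<d<1$ and $\gamma>d^2$. If the number of outcomes is large enough, then for every proper
wager with payments in $[-1/2,1/2]$ there are $p$ and $q$ with $d(p,q)=d$ and $G(p,q)+H(p,q)<\gamma$.
\end{thm}

Wagers can be read as ways of dividing goods~\cite{FWVP}. Suppose two people have linear utilities $p$ and
$q$, each normalized to sum to one, for $n$ divisible goods. Give the fraction $1/2+S_\omega(p,q)$ of good
$\omega$ to the first and the rest to the second. The truthful mechanisms that hand out everything are then
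exactly the proper wagers with payments in $[-1/2,1/2]$. The welfare, or sum of the two utilities, is
$1+G+H$, while the optimal welfare is $1+d(p,q)$. The minimum of $(1+d^2)/(1+d)$ is $2\sqrt2-2$, at
$d=\sqrt2-1$. Thus:

\begin{cor}\label{cor:goods}
For any number of goods, there is a truthful mechanism that hands out everything and always achieves at least
$2\sqrt2-2\approx0.828$ times the optimal welfare. This is false for every larger constant.
\end{cor}

The problem of finding the best ratio is due to Guo and Conitzer~\cite{GC}, who proved an upper bound of
$0.841$. The best earlier guarantees I know of for arbitrarily many goods are $2/3$, by Cole, Gkatzelis and
Goel~\cite{CGG}, and $0.67776$, by Cheung~\cite{Cheung}, and both rely on discarding goods. Cheung also
achieves $5/6$ for two goods, so the upper bound in Corollary~\ref{cor:goods} is not a two-good phenomenon.
I do not know the exact constant when goods may be discarded.

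The first lemma rests on the fact that the two forecasters always agree on which event is best to bet on.

\begin{lem}\label{lem:basic}
Each $B^\theta$ is proper and invariant, and has continuous expected gains. Its payments are locally bounded,
uniformly in $\theta$.
\end{lem}

\begin{proof}
Merging outcomes with the same value of $L$ does not change $\lambda_\theta$, which gives invariance. Local
boundedness follows from $N_\theta(u)\ge\min(u,1-u)$, as $A_\theta$ is neither empty nor everything.

Put $\kappa=2\theta-1$. For $p\ne q$, let $z=p-\lambda_\theta q$ and $\delta=\sum|z_\omega|$. The positive and
negative parts of $z$ have masses $(1-\theta)\delta$ and $\theta\delta$, so $\lambda_\theta=1+\kappa\delta$.
Hence for every event $E$:
\begin{equation}\label{eq:best}
	p(E)-q(E)=z(E)+\kappa\delta\,q(E)\le\delta N_\theta(q(E)).
\end{equation}
Equality holds if and only if $\{L>\lambda_\theta\}\subseteq E\subseteq\{L\ge\lambda_\theta\}$. In particular it
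holds for $A_\theta$, and $p(A_\theta)>q(A_\theta)$.

For $0<y\le x<1$, let $s=(x-y)/N_\theta(y)$. Substituting $u=y+tN_\theta(y)$ gives
\begin{equation}\label{eq:gains}
\begin{aligned}
	\int_y^x\frac{x-u}{N_\theta(u)^2}\,du&=\int_0^s\frac{s-t}{(1+\kappa t)^2}\,dt,\\
	\int_y^x\frac{u-y}{N_\theta(u)^2}\,du&=\int_0^s\frac{t}{(1+\kappa t)^2}\,dt.
\end{aligned}
\end{equation}
Both quantities are strictly increasing functions of $s$ alone. Take $x=p(E)$ and $y=q(E)$, where $E$ ranges
over the non-trivial events with $p(E)\ge q(E)$. By \eqref{eq:best}, both are largest at $E=A_\theta$, where
they equal $G(p,q)$ and $H(p,q)$. This shows that $G$ and $H$ are continuous, and are positive for $p\ne q$.

Now let $p$ and $q$ be arbitrary, and suppose the first forecaster announces $r$ instead of $p$. If $r=q$, she
gains nothing. Otherwise, let $E$ be the event selected for $(r,q)$. Then $r(E)>q(E)$, and she expects
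$$
	\int_{q(E)}^{r(E)}\frac{p(E)-u}{N_\theta(u)^2}\,du.
$$
This is negative if $p(E)\le q(E)$. If $p(E)>q(E)$, it is at most the same integral with upper limit $p(E)$,
and hence at most $G(p,q)$. Equality requires both $r(E)=p(E)$ and equality in \eqref{eq:best}. The same argument,
with the second line of \eqref{eq:gains}, applies to the second forecaster.
\end{proof}

From now on, extend each wager to pairs of vectors with positive entries by making it homogeneous of degree zero
in each argument, and keep the formulas $G=p\cdot S$ and $H=-q\cdot S$. The next lemma is routine convex analysis.

\begin{lem}\label{lem:grad}
Let $S$ be a proper wager. Then $G$ is convex in $p$ with subgradient $S$, and $H$ is convex in $q$ with
subgradient $-S$. The functions $S$, $G$ and $H$ are locally bounded and Lebesgue measurable, and
$S=\nabla_pG=-\nabla_qH$ almost everywhere and as distributions.
\end{lem}

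\begin{proof}
The first claim holds because $G(p,q)=\max_r p\cdot S(r,q)$, and similarly for $H$. So for each fixed $p$, the
function $S(p,\cdot)$ is locally bounded and measurable. Then $G$ is measurable in $q$ and continuous in $p$, and
hence jointly measurable. If $p$ lies in the convex hull of $p^1,\dots,p^k$, then
$$
	p\cdot S(p^1,q)\le G(p,q)\le\max_i G(p^i,q).
$$
Thus $G$ is locally bounded, and so is its subgradient $S$. The set where $\nabla_pG$ exists is measurable, has
full measure by Fubini's theorem, and on it $\nabla_pG=S$. This is also the distributional gradient, as $G$ is
locally Lipschitz in $p$. The argument for $H$ is the same.
\end{proof}

We will treat measures and distributions as generalized functions. Recall that these can be composed with
submersions, and that if a surjective submersion has connected fibers, then any distribution whose derivatives
along the fibers vanish is such a composition.

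Fix $\Omega=\{1,\dots,n\}$ with $n\ge2$. Let $U$ be the set of pairs $(p,q)$ of positive vectors with
$L_1>\dots>L_n$, where $L_i=p_i/q_i$. Let $Z$ be the open set of $z\in\R^n$ for which there is a $j$ such that
$z_i>0$ for all $i<j$ and $z_i<0$ for all $i>j$. For fixed $z$ and $\lambda>0$, the set of $q$ with
$(z+\lambda q,q)\in U$ is defined by linear inequalities, and is non-empty exactly when $z\in Z$.

Suppose $\nu$ is a distribution on $Z$ that vanishes on the open positive and negative orthants. Then
$\nu(p-\lambda q)$ is supported where $L_n\le\lambda\le L_1$, so we can define a distribution on $U$ by:
$$
	X\nu(p,q)=\int_0^\infty\nu(p-\lambda q)\,\frac{d\lambda}{\lambda}.
$$

\begin{lem}\label{lem:unique}
If $X\nu=0$, then $\nu=0$.
\end{lem}

\begin{proof}
Let $X_k=\int\nu(p-\lambda q)\lambda^{-k}\,d\lambda$. On $\nu(p-\lambda q)$, the operator $q\cdot\nabla_p$ acts as
$-\partial_\lambda$, so integration by parts gives $q\cdot\nabla_pX_k=-kX_{k+1}$. Hence $X_k=0$ for all $k\ge1$.
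Pairing $\nu(p-\lambda q)$ with a test function of $(p,q)$ therefore leaves a compactly supported distribution on
$(0,\infty)$ that annihilates all the $\lambda^{-k}$. Their span is dense in $C^\infty(0,\infty)$, so
$\nu(p-\lambda q)=0$, and hence $\nu=0$.
\end{proof}

The main step is to see what a wager pays on an extra outcome of negligible probability. By a \emph{split} we
mean a linear map $J$ that moves a fixed fraction $t\in(0,1)$ of the mass of one outcome $a$ to a new outcome $0$.

\begin{lem}\label{lem:key}
Let $S$ and $S^+$ be proper wagers on $\{1,\dots,n\}$ and $\{0,\dots,n\}$, with expected gains $G,H$ and $G^+,H^+$.
Assume one of the following.
\begin{itemize}
\item[(a)] For every split and all $(p,q)\in U$, we have $S_i^+(Jp,Jq)=S_i(p,q)$ for $i\ge1$, and
$S^+_0(Jp,Jq)=S_a(p,q)$.
\item[(b)] Both wagers are bounded, and for every split we have $G^+(Jp,Jq)=G(p,q)$ and $H^+(Jp,Jq)=H(p,q)$ for
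almost all $(p,q)$.
\end{itemize}
Then for $1\le j<n$ there is a signed Radon measure $\nu_j$ on $Z$, homogeneous of degree zero and supported in
$\{z_j\ge0\ge z_{j+1}\}$, such that $S_j-S_{j+1}=X\nu_j$ on $U$. It is non-negative on
$Z_j=\{z\in Z:z_j>0>z_{j+1}\}$, and in case (a) it is non-negative everywhere.
\end{lem}

\begin{proof}
For $(p,q)\in U$ and $p_0,q_0>0$, put $\lambda=p_0/q_0$ and define payments $\tilde S$ on $\{0,\dots,n\}$ as
follows. If $L_{j+1}\le\lambda\le L_j$, use $S^+$. If $\lambda>L_j$, merge outcome $0$ with outcome $j$ and use
$S$. If $\lambda<L_{j+1}$, merge it with $j+1$ and use $S$. Let $\tilde G$ and $\tilde H$ be the resulting expected
gains.

The walls between these three regions consist of pairs $(Jp,Jq)$. I claim that for almost all $(q_0,q)$, the pieces
of $\tilde G$ agree on the walls. In case (a) they always do. In case (b), for each $t$ and almost every $q$ the
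equality $G^+(Jp,Jq)=G(p,q)$ holds for all $p$, by continuity in $p$. The set of such $(q,t)$ is measurable, since
$G$ and $G^+$ are continuous in the first argument and measurable in the second, and $(q,t)\mapsto Jq$ is a
diffeomorphism. The claim follows from Fubini's theorem.

So for almost all $(q_0,q)$, the function $\tilde G$ is locally Lipschitz in $(p_0,p)$, with gradient $\tilde S$.
Likewise, $-\tilde S$ is the gradient of $\tilde H$ in $(q_0,q)$. Both identities thus hold as distributions, across
the walls as well. For $1\le i\le n$ we get John's equation~\cite{John}:
\begin{equation}\label{eq:john}
	\partial_{q_0}\partial_{p_i}\tilde S_0=\partial_{q_0}\partial_{p_0}\tilde S_i
	=\partial_{p_0}\partial_{q_i}\tilde S_0.
\end{equation}

Let $\sigma_\e$ be $\tilde S_0$ with $(p_0,q_0)$ replaced by $(\e p_0,\e q_0)$. It too satisfies the equality between
the outer terms of \eqref{eq:john}. As $\e\to0$, it converges in $L^1_{\rm loc}$ to $S_j(p,q)$ where $\lambda>L_j$, and
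to $S_{j+1}(p,q)$ where $\lambda<L_{j+1}$. In the middle region it is non-decreasing in $p_0$, by convexity of $G^+$.
In case (a), it therefore lies there between its values on the two walls, which are
\begin{equation}\label{eq:walls}
	S_a(p+\e L_aq_0e_a,\ q+\e q_0e_a),\qquad a=j+1,\ j,
\end{equation}
with $e_a$ the $a$th unit vector. These are locally bounded and converge to $S_a(p,q)$ in $L^1_{\rm loc}$. So in both
cases the $\sigma_\e$ are locally bounded, uniformly for small $\e$.

Let $\sigma$ be a local weak-$*$ limit of the averages
$$
	\frac1R\int_R^{2R}\sigma_{\exp(-s)}\,ds
$$
along a sequence $R\to\infty$. Multiplying $(p_0,q_0)$ by a constant changes such an average by $O(1/R)$, so $\sigma$
is a function of $(p,q,\lambda)$ only. It equals $S_{j+1}$ for $\lambda<L_{j+1}$, equals $S_j$ for $\lambda>L_j$, and is
non-decreasing in $\lambda$ in between. Hence $\lambda\partial_\lambda\sigma$ is a signed measure that is non-negative
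in the open middle region. In case (a), the bounds \eqref{eq:walls} make it non-negative everywhere.

On functions of $\lambda$ we have $\partial_{p_0}=q_0^{-1}\partial_\lambda$ and
$\partial_{q_0}=-\lambda q_0^{-1}\partial_\lambda$. So in the limit \eqref{eq:john} becomes:
$$
	(\lambda\partial_{p_i}+\partial_{q_i})(\lambda\partial_\lambda\sigma)=0,\qquad 1\le i\le n.
$$
These are the derivatives along the fibers of the map $(p,q,\lambda)\mapsto(p-\lambda q,\lambda)$, and the fibers are
convex. Thus $\lambda\partial_\lambda\sigma$ depends only on $z=p-\lambda q$ and $\lambda$. Moreover, the homogeneity of
the wagers gives $\sigma(\alpha p,\beta q,\alpha\lambda/\beta)=\sigma(p,q,\lambda)$ for $\alpha,\beta>0$. Taking
$\alpha=1$ shows that there is no dependence on $\lambda$ for fixed $z$, and taking $\alpha=\beta$ gives homogeneity in
$z$. So $\lambda\partial_\lambda\sigma=\nu_j(p-\lambda q)$ for a measure $\nu_j$ of the stated kind. Integrating against
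$d\lambda/\lambda$ gives $S_j-S_{j+1}=X\nu_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repr}]
The first part follows from Lemma~\ref{lem:basic} by integration. Write $S^\mu=\int B^\theta\,d\mu$, and note that
its expected gains $G^\mu$ and $H^\mu$ are continuous.

Now let $S$ be proper and invariant. By merging all outcomes into one, we see that $S_\omega(p,p)$ is a constant $C$,
which we may take to be zero. Fix $n\ge2$, and let $\nu_1,\dots,\nu_{n-1}\ge0$ be given by case (a) of
Lemma~\ref{lem:key}. Put
$$
	a_j=z_1+\dots+z_j,\qquad b_j=-(z_{j+1}+\dots+z_n),\qquad \theta_j(z)=\frac{b_j}{a_j+b_j}.
$$
Suppose $(p,q)\in U$ are forecasts that give probabilities $x$ and $y$ to $\{1,\dots,j\}$. Then
$\theta_j(p-\lambda q)=\theta$ just in case $\lambda=N_\theta(x)/N_\theta(y)$, and under this change of variable
\begin{equation}\label{eq:change}
	\frac{d\lambda}{\lambda}=\frac{x-y}{N_\theta(x)N_\theta(y)}\,d\theta.
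\end{equation}

First consider $n=2$. By homogeneity, $\nu_1$ is the composition with $\theta_1$ of a finite measure $\mu$ supported in
$[0,1]$. So by \eqref{eq:change}, for almost all $x>y$:
\begin{equation}\label{eq:two}
	S_1-S_2=\int_{[0,1]}\frac{x-y}{N_\theta(x)N_\theta(y)}\,d\mu(\theta).
\end{equation}
By Lemma~\ref{lem:unique}, this determines $\mu$.

Next consider $n\ge3$. Let $D_i=\partial_i-\partial_{i+1}$, acting on $p$ or on $z$. Since $X\nu_j=D_jG$ and
$D_iX=XD_i$, Lemma~\ref{lem:unique} gives:
\begin{equation}\label{eq:curl}
	D_i\nu_j=D_j\nu_i.
\end{equation}
On $Z_j$ we have $\nu_i=0$, and hence $D_i\nu_j=0$, for all $i\ne j$. So $\nu_j=\rho_j(a_j,b_j)$ there, for a measure
$\rho_j$ on $(0,\infty)^2$ that is homogeneous of degree zero.

For $1<j<n$, equation \eqref{eq:curl} with $i=j-1$ says that
$$
	\partial_j(\nu_j+\nu_{j-1})=\partial_{j-1}\nu_j+\partial_{j+1}\nu_{j-1}.
$$
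Test this against $\e\psi(z_j/\e)\phi$, where $\psi$ is a test function with $\psi'(0)=1$ and $\phi$ is a test function
of the other coordinates. The right-hand side is $O(\e)$, so $\nu_j+\nu_{j-1}$ has no mass on $\{z_j=0\}$. Being
non-negative, neither summand has any. Thus near that hyperplane, writing $\alpha=a_{j-1}$ and $\beta=b_j$:
$$
	\nu_j=1_{\{z_j>0\}}\,\rho_j(\alpha+z_j,\beta),\qquad
	\nu_{j-1}=1_{\{z_j<0\}}\,\rho_{j-1}(\alpha,\beta-z_j).
$$
It follows that $D_{j-1}\nu_j=-\delta_0(z_j)\rho_j(\alpha,\beta)$ and
$D_j\nu_{j-1}=-\delta_0(z_j)\rho_{j-1}(\alpha,\beta)$, where $\delta_0$ is the Dirac mass. By \eqref{eq:curl}, all the
$\rho_j$ are equal. So there is a single measure $\mu$ on $(0,1)$ whose composition with $\theta_j$ is $\nu_j$ on $Z_j$
for every $j$.

The measures $\nu_i$ with $i\ge2$ also vanish near $\{z_1=0\}$. Hence $\nu_1$ depends only on $\theta_1$ there too, and
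this extends $\mu$ to a locally finite measure on $(0,1]$. In the same way, $\nu_{n-1}$ near $\{z_n=0\}$ extends it to
$[0,1)$. So $\mu$ is a finite measure on $[0,1]$, and it accounts for all the mass of the $\nu_j$.

For $1<i<n$, the $\theta$ with $\lambda_\theta=L_i$ is a non-constant rational function of $(p,q)\in U$, and so for almost
all $(p,q)$ it is not an atom of $\mu$. By \eqref{eq:change}, almost everywhere on $U$:
$$
	S_j-S_{j+1}=\int_{\{\theta\,:\,A_\theta=\{1,\dots,j\}\}}\frac{x-y}{N_\theta(x)N_\theta(y)}\,d\mu(\theta)
	=S^\mu_j-S^\mu_{j+1},
$$
where the last step uses $\int_y^xN_\theta(u)^{-2}\,du=(x-y)/(N_\theta(x)N_\theta(y))$. By \eqref{eq:two}, this holds for
$n=2$ as well.

Invariance under permutations now shows that for almost all pairs of forecasts on $n$ outcomes, the entries of $S-S^\mu$
are all equal. So for almost every $q$, the function $G-G^\mu$ is constant as $p$ ranges over the forecasts. It vanishes
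at $p=q$, and hence for all $p$. Call such a $q$ good.

To reach the remaining $q$, observe that
\begin{equation}\label{eq:garble}
	G(Kp,Kq)\le G(p,q)
\end{equation}
for any column-stochastic matrix $K$ with positive entries. For let $p'_{ik}=K_{ki}p_i$, $q'_{ik}=K_{ki}q_i$ and
$r_{ik}=q'_{ik}(Kp)_k/(Kq)_k$. By invariance under the two projections of $\Omega\times\Omega$, and by propriety,
$$
	G(p,q)=G(p',q')\ge p'\cdot S(r,q')=G(Kp,Kq).
$$
Given $p$ and $q$, let $K$ act on forecasts by $Kv=(1-\e)v+\e w$, where $\e$ is small and the forecast $w$ is chosen so that
$Kq$ and $K^{-1}q$ are both good. By \eqref{eq:garble},
$$
	G^\mu(Kp,Kq)\le G(p,q)\le G^\mu(K^{-1}p,K^{-1}q).
$$
Letting $\e\to0$ gives $G=G^\mu$ everywhere. The same argument gives $H=H^\mu$.

So far $\mu$ might depend on $n$. But $S$ and $S^\mu$ are both invariant, so their expected gains also agree on two
outcomes, and there $\mu$ is determined by \eqref{eq:two}. Thus $\mu$ is unique and independent of $n$.

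It remains to compare payments at a pair $p\ne q$ that does not fall under the exception in the theorem. After merging
and relabeling outcomes, we may assume $(p,q)\in U$. For $\mu$-almost every $\theta$, the event $A_\theta$ is then constant
near $(p,q)$, so $S^\mu$ is continuous at $(p,q)$ by dominated convergence. A convex function with a choice of subgradients
that is continuous at a point is differentiable there. Hence $G(\cdot,q)$ has only one subgradient at $p$, and
$S(p,q)=S^\mu(p,q)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:strict}]
Boundedness follows from $|B^\theta_\omega|\le\int_0^1N_\theta(u)^{-2}\,du=1/(\theta(1-\theta))$.

Suppose $\mu$ has full support, and announcing $r$ is as good for the first forecaster as announcing her true forecast $p$.
Then it is as good under $B^\theta$ for a dense set of $\theta\in(0,1)$. If $p=q$ or $r=q$, the proof of
Lemma~\ref{lem:basic} gives $r=p$ at once. Otherwise, the conditions for equality in that proof show that for these $\theta$
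the pairs $(p,q)$ and $(r,q)$ have the same $\delta$, and hence the same $\lambda_\theta$, and that
$$
	\{p/q>\lambda_\theta\}\subseteq\{r/q>\lambda_\theta\}\subseteq\{p/q\ge\lambda_\theta\}.
$$
These $\lambda_\theta$ are dense in an interval containing all the values of both $p/q$ and $r/q$, so $r=p$. The second
forecaster is handled in the same way. For the last claim, take $d\mu=\theta(1-\theta)\,d\theta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:loewner}]
Let $g=T-F$, which is non-decreasing. Assume (i). Case (a) of Lemma~\ref{lem:key} applies with $n=2$ to the given wager and
the two-outcome wager $(T(x)-T(y),F(x)-F(y))$. This is all that was used in deriving \eqref{eq:two}. So \eqref{eq:loewner}
holds for almost all $x>y$, and hence for all $x>y$, since $g$ is monotone and the right-hand side is continuous. Thus (iii) holds.

Assume (iii), and take $\mu$ as in \eqref{eq:loewner}. Then $g'(u)=\int N_\theta(u)^{-2}\,d\mu$. The convex function
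$xT(x)+(1-x)F(x)$ has derivative $g$, and it follows that $T'(u)=(1-u)g'(u)$ and $F'(u)=-ug'(u)$. If $p(A)>q(A)$ and $L$ is
constant on $A$ and on its complement, then $A_\theta=A$ for every $\theta$. Hence $S^\mu$ extends $(T,F)$, which gives (ii).
Finally, (ii) trivially implies (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
The payments in \eqref{eq:tv} are integrals of $1-u$ or $-u$ over a subinterval of $[0,1]$, and so lie in $[-1/2,1/2]$.
Suppose one of the forecasters makes an announcement, true or not, that results in an event $E$ and a stake $s\ge0$. Then her
expected gain is $s(p(E)-q(E))-s^2/2$. This is at most $d(p,q)^2/2$, with equality if she tells the truth. The first part follows.

For the converse, suppose that for infinitely many $n$ there is a proper wager $W=W^n$ on $n$ outcomes, with payments in
$[-1/2,1/2]$, such that $(p-q)\cdot W(p,q)\ge\gamma$ whenever $d(p,q)=d$. By averaging, we may assume that $W$ commutes with
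permutations of the outcomes. We will extract wagers on two and three outcomes that satisfy (b) in Lemma~\ref{lem:key}. The
device is the harmonic vector that van Dam and Hayden~\cite{vDH} used to embezzle entanglement.

Let $M=\lfloor n/3\rfloor$, and let $h=(c,c/2,\dots,c/M)$, where $c$ is chosen to make the sum one. Note that $c\to0$ as
$n\to\infty$. For $0<t<1$ and $1\le i<M$, the vectors $th$ and $(1-t)h$ together have
$$
	\lfloor t(i+1)\rfloor+\lfloor(1-t)(i+1)\rfloor\ge i
$$
entries of size at least $c/(i+1)$. Since $\sum_{i<M}c/(i+1)=1-c$, their combined entries, in decreasing order, are within
$2c$ in the $\ell^1$ norm of $h$ followed by zeros.

Choose disjoint blocks of $M$ outcomes, labeled $0$, $1$ and $2$. Let $K_2$ and $K_3$ be the linear maps, on vectors indexed by
$\{1,2\}$ and $\{0,1,2\}$ respectively, that spread the mass of each $a$ over block $a$ in the proportions $h$. Taking limits
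along a fixed non-principal ultrafilter on our set of $n$, define
$$
	S(p,q)=\lim K_2^\top W(K_2p,K_2q),\qquad S^+(p,q)=\lim K_3^\top W(K_3p,K_3q).
$$
These are proper wagers with payments in $[-1/2,1/2]$. Writing $x=p_1$ and $y=q_1$, and noting that $K_2$ preserves total variation
distance, we have:
\begin{equation}\label{eq:guarantee}
	d\cdot(S_1-S_2)\ge\gamma\qquad\text{whenever } x-y=d.
\end{equation}

Fix a split $J$. By the estimate on $h$, there is a permutation matrix $P$ such that each column of $K'=PK_3J$ is within $2c$ of
the corresponding column of $K_2$. Put
$$
\begin{aligned}
	S'(p,q)&=J^\top S^+(Jp,Jq)=\lim K'^\top W(K'p,K'q),\\
	S''(p,q)&=\lim K'^\top W(K'p,K_2q)=\lim K_2^\top W(K'p,K_2q).
\end{aligned}
$$
Clearly $S'$ is proper. So is $S''$, by the first expression for the first forecaster and the second expression for the second.
Under $W$, each forecaster's expected gain is $\frac12$-Lipschitz in her own forecast for the $\ell^1$ norm. Hence $S''$ gives
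the first forecaster the same expected gain as $S$, and gives the second the same expected gain as $S'$. By Lemma~\ref{lem:grad},
$S=S''=S'$ almost everywhere. Taking inner products with $p$ and $q$ gives (b).

As before, Lemma~\ref{lem:key} now yields \eqref{eq:two}, this time for a finite signed measure $\mu$ that is non-negative on
$(0,1)$. Since $S_1-S_2$ is monotone in each of $x$ and $y$, and the right-hand side is continuous, \eqref{eq:two} holds whenever
$0<y<x<1$. Multiply it by $y$ and let $y\to0$. The left-hand side tends to $0$, and by dominated convergence the right-hand side
tends to $\mu(\{1\})$. So $\mu(\{1\})=0$, and similarly $\mu(\{0\})=0$. Therefore
$$
	S_1-S_2=\int_y^xw(u)\,du,\qquad\text{where}\quad w(u)=\int_{(0,1)}\frac{d\mu(\theta)}{N_\theta(u)^2}
$$
is non-negative and convex. As $S_1-S_2\le1$, we have $\int_0^1w\le1$.

The sublevel sets of $w$ are intervals, so there is an interval of length $d$ on which $w$ is no larger than it is anywhere
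outside. The integral of $w$ over that interval is at most $d$. By \eqref{eq:guarantee}, and by continuity if the interval
reaches $0$ or $1$, we get $\gamma\le d^2$, a contradiction.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Bhatia} R. Bhatia, \emph{Matrix Analysis}, Springer, 1997.
\bibitem{Cencov} N. N. \v Cencov, \emph{Statistical Decision Rules and Optimal Inference}, American Mathematical Society, 1982.
\bibitem{Cheung} Y. K. Cheung, Better strategyproof mechanisms without payments or prior: an analytic approach,
\emph{Proceedings of IJCAI}, 2016.
\bibitem{CGG} R. Cole, V. Gkatzelis and G. Goel, Positive results for mechanism design without money,
\emph{Proceedings of AAMAS}, 2013.
\bibitem{vDH} W. van Dam and P. Hayden, Universal entanglement transformations without communication,
\emph{Physical Review A} 67 (2003).
\bibitem{FWVP} R. Freeman, J. Witkowski, J. Wortman Vaughan and D. M. Pennock, An equivalence between fair division and
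wagering mechanisms, \emph{Management Science} 70 (2024).
\bibitem{GC} M. Guo and V. Conitzer, Strategy-proof allocation of multiple items between two agents without payments or
priors, \emph{Proceedings of AAMAS}, 2010.
\bibitem{HR} K. M. Hagerty and W. P. Rogerson, Robust trading mechanisms, \emph{Journal of Economic Theory} 42 (1987).
\bibitem{Jiao} J. Jiao, T. A. Courtade, A. No, K. Venkat and T. Weissman, Information measures: the curious case of the
binary alphabet, \emph{IEEE Transactions on Information Theory} 60 (2014).
\bibitem{John} F. John, The ultrahyperbolic differential equation with four independent variables,
\emph{Duke Mathematical Journal} 4 (1938).
\bibitem{KG} D. M. Kilgour and Y. Gerchak, Elicitation of probabilities using competitive scoring rules,
\emph{Decision Analysis} 1 (2004).
\bibitem{Lambert} N. S. Lambert, J. Langford, J. Wortman Vaughan, Y. Chen, D. M. Reeves, Y. Shoham and D. M. Pennock,
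An axiomatic characterization of wagering mechanisms, \emph{Journal of Economic Theory} 156 (2015).
\bibitem{NP} W. K. Newey and J. L. Powell, Asymmetric least squares estimation and testing, \emph{Econometrica} 55 (1987).
\bibitem{Pruss} A. R. Pruss, A simple integral representation of single-event scoring rules, arXiv:2603.00750 (2026).
\bibitem{Schervish} M. J. Schervish, A general method for comparing probability assessors,
\emph{Annals of Statistics} 17 (1989).
\end{thebibliography}

\end{document}
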